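# Learnability under General Stochastic Processes Is Uniform Convergence on a Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** With i.i.d. data and a general loss, a problem can be learnable although uniform convergence fails. With arbitrary dependent data, where a predictor is judged by its average conditional risk, Dawid and Tewari characterised learnability for binary classification and absolute-loss regression. We settle the case of an arbitrary bounded loss. A problem is learnable if and only if it is approximated, uniformly over distributions, by classes of randomised predictors whose uniform martingale deviations vanish. Empirical risk minimisation over such a sieve is therefore a universal method, and every learnable problem is online learnable. The converse fails for Lipschitz convex losses in dimension $d$, where the minimax rate is of order $\min\{1,\sqrt{d/n}\}$.

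## 1 Introduction

In binary classification and regression with i.i.d. data, learnability is equivalent to uniform convergence of empirical risks (Blumer et al., 1989; Alon et al., 1997). The equivalence does not survive in the general setting of Vapnik (1998), where the loss is any bounded function of a predictor and an observation. Shalev-Shwartz et al. (2010) showed that convex problems in Hilbert space are learnable without uniform convergence, and that the right general criterion is the existence of a stable algorithm that approximately minimises the empirical risk.

Dependent data have been approached through mixing (Yu, 1994), forecasting (Kuznetsov and Mohri, 2015; Zimin and Lampert, 2017) and universal consistency (Hanneke, 2021). Dawid and Tewari (2022) proposed a minimax definition which assumes nothing about the process. The learner sees the whole sample and returns one predictor, whose risk is averaged over the successive conditional laws of the observations. For binary classification and absolute-loss regression, they proved that this *process learnability* coincides with online learnability.

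For other losses they gave a sufficient condition, namely that the sequential Rademacher complexity of the loss class vanishes (Rakhlin et al., 2015a,b). This condition is not necessary. To our knowledge, it has remained open which problems of the general setting are process learnable, and whether all of them are online learnable.

**Our contributions.** We answer both questions. Our main result (Thm. 2.3) turns any successful learner into a fixed class of randomised predictors. This class contains a near-optimal predictor for every distribution, and its uniform deviations are small under every process. We deduce a characterisation by the sequential fat-shattering dimension (Corollary 2.5) and an online algorithm (Thm. 3.1). We then determine the minimax rate for Lipschitz convex losses (Thm. 4.1), which shows that process learnability is strictly stronger than online learnability. The characterisation requires only a bounded loss, with no compactness or minimax assumption.

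**Outline.** Sec. 2 gives the framework and the main result. Sec. 3 treats online learning and Sec. 4 convex losses. Appendix A collects background, Appendix B examines the sharpness of the main result, and Appendix C proves the results of Secs. 2–4.

## 2 A characterisation of process learnability

**Framework.** Let $\mathcal Z$ and $\mathcal H$ be nonempty sets and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. Fix a convex family of distributions on $\mathcal H$ containing the point masses, for instance the finitely supported ones. We identify such a *randomised predictor* $\rho$ with its loss function $z\mapsto\mathbb E_{h\sim\rho}\ell(h,z)$. These functions form a convex set $\mathcal K\subseteq[0,1]^{\mathcal Z}$.

Let $\Delta$ be the set of finitely supported distributions on $\mathcal Z$, and write $k\Delta=\{kQ:Q\in\Delta\}$. For a finitely supported measure $W$, put
$$\langle W,f\rangle=\sum_zW(z)f(z),\qquad \Phi(W)=\inf_{f\in\mathcal K}\langle W,f\rangle=\inf_{h\in\mathcal H}\langle W,\ell(h,\cdot)\rangle .$$
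The function $\Phi$ is concave and positively homogeneous.

A *process* of length $n$ is a finitely supported law $\mu$ for $S=(z_1,\dots,z_n)\in\mathcal Z^n$. With $P_t$ the conditional law of $z_t$ given $z_1,\dots,z_{t-1}$, we set
$$\bar P=\frac1n\sum_{t=1}^nP_t,\qquad \hat P=\frac1n\sum_{t=1}^n\delta_{z_t}.$$
Both measures are random. For i.i.d. data, $\bar P$ is the sampling distribution.

**Definition 2.1** (after Dawid and Tewari, 2022). For a learner $A:\mathcal Z^n\to\mathcal K$, let
$$\mathcal E(A)=\sup_\mu\mathbb E\big[\langle\bar P,A(S)\rangle-\Phi(\bar P)\big],\qquad \mathcal E_n=\inf_A\mathcal E(A).$$
The problem is *process learnable* if $\mathcal E_n\to0$.

**Definition 2.2.** The *approximation error* and the *martingale deviation* of a nonempty class $\mathcal G\subseteq\mathcal K$ are
$$\operatorname{app}(\mathcal G)=\sup_{Q\in\Delta}\Big[\inf_{g\in\mathcal G}\langle Q,g\rangle-\Phi(Q)\Big],\qquad \mathfrak M_n(\mathcal G)=\sup_\mu\mathbb E\sup_{g,g'\in\mathcal G}\langle\bar P-\hat P,g-g'\rangle .$$
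We write $\mathcal U_n=\inf_{\mathcal G}\{\operatorname{app}(\mathcal G)+\mathfrak M_n(\mathcal G)\}$.

Classes with small approximation error are analogous to the $\varepsilon$-complete classes of Wolfowitz (1951). A sequence of classes witnessing $\mathcal U_n\to0$ is a sieve, in the terminology of Grenander (1981). It depends on neither the data nor their law.

**Theorem 2.3.** *Let $m\ge1$ and $q\ge2$ be integers, and let $\gamma>3q\mathcal E_m+4/q$. There is a class $\mathcal G\subseteq\mathcal K$ such that*
$$\operatorname{app}(\mathcal G)\le\gamma\qquad\text{and}\qquad \mathfrak M_n(\mathcal G)\le2\gamma+10\,qm\sqrt{\mathcal E_{qmn}}\quad\text{for all }n\ge1 .$$
*Moreover,*
$$\mathcal E_n\le\mathcal U_n\le 9q\,\mathcal E_m+\frac{12}q+10\,qm\sqrt{\mathcal E_{qmn}}.\tag{1}$$
*In particular, the problem is process learnable if and only if $\mathcal U_n\to0$. In that case it is learnable by approximate empirical risk minimisation (ERM) over a sieve.*

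**Remark 2.4.** Dawid and Tewari use deterministic learners and arbitrary laws. We allow randomised outputs, as Shalev-Shwartz et al. (2010) do, and use finite supports to avoid measurability conditions. Both conventions help the learner. Our necessary conditions and lower bounds therefore also hold under the original definition. Sufficiency for arbitrary laws is addressed in Appendix B.1.

The theorem has a combinatorial form, stated with the sequential fat-shattering dimension $\operatorname{fat}_\gamma$ recalled in Appendix A.1.

**Corollary 2.5.** *The following are equivalent.*

1. *The problem is process learnable.*
2. *For every $\gamma>0$, some $\mathcal G\subseteq\mathcal K$ has $\operatorname{app}(\mathcal G)\le\gamma$ and $\operatorname{fat}_\gamma(\mathcal G)<\infty$.*

*If $\mathcal K$ is closed in the product topology of $[0,1]^{\mathcal Z}$, they are also equivalent to:*

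3. *For every $\gamma>0$, some $\mathcal G\subseteq\mathcal K$ has $\operatorname{app}(\mathcal G)\le\gamma$ and $\mathfrak M_n(\mathcal G)\to0$.*

Closedness holds, for example, when $\mathcal H$ is a compact metric space, each $\ell(\cdot,z)$ is continuous and all Borel mixtures are allowed. The proofs are in Appendices C.1 and C.2.

**Why dependence forces uniform convergence.** A learner cannot tell whether the first part of its sample was random or fixed in advance. It must therefore be nearly optimal for both $W+\bar P$ and $W+\hat P$, whatever measure $W$ the remaining rounds contribute. Dependence allows $W$ to be chosen after the first part is seen, so $\Phi$ is almost affine on all these parallel segments.

Concavity then forces the slopes of $\Phi$ on these segments to be almost equal. The slopes play the role of generalisation gaps of optimal predictors. It remains to select, for each distribution, one near-optimal predictor that respects these slopes in all directions simultaneously. We obtain it by running the learner on a second process, which hides counterexamples to its own outputs.

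**Influence of $m$ and $q$.** Polynomial rates are preserved. If $\mathcal E_n=O(n^{-\alpha})$ with $0<\alpha\le1$, then $m=\lceil n^{\alpha/3}\rceil$ and $q=1+\lceil m^{\alpha/2}\rceil$ in Eq. (1) give $\mathcal U_n=O(n^{-\alpha^2/6})$. Eq. (1) uses the learner at two accuracies, the second depending on the sample size needed for the first. Appendix B.2 shows that no single accuracy suffices.

## 3 An online procedure

An online strategy picks $f_t\in\mathcal K$ as a function of $z_1,\dots,z_{t-1}$. The minimax average regret is
$$\operatorname{Reg}_n=\inf_{(f_t)}\ \sup_{z_1,\dots,z_n}\Big[\frac1n\sum_{t=1}^nf_t(z_t)-\Phi(\hat P)\Big],$$
and the problem is *online learnable* if $\operatorname{Reg}_n\to0$.

**Theorem 3.1.** *For every $n$, $\operatorname{Reg}_n\le5\,\mathcal U_n+n^{-1/2}$. Hence every process learnable problem with a bounded loss is online learnable.*

The proof is in Appendix C.3. The strategy plays in the convex hull of the sieve and controls a potential defined by backward induction.

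**Comparison with previous work.** Dawid and Tewari (2022) prove this implication for two losses for which online learnability already has a combinatorial characterisation. Thm. 2.3 removes the need for one. The step from martingale deviations to regret is due to Abernethy et al. (2009) and Rakhlin et al. (2015b), who assume a minimax theorem. We replace that assumption by an approximate minimax inequality, using the link between duality gaps and threshold patterns found in Hanneke et al. (2021) and Daskalakis and Golowich (2022).

## 4 Sharp rates for convex losses

Let $\mathcal H$ be the unit ball of a Hilbert space of dimension $d\in\mathbb N\cup\{\infty\}$. Let $\mathcal Z$ be the set of convex $1$-Lipschitz functions $z:\mathcal H\to[0,1]$, and let $\ell(h,z)=z(h)$. Online gradient descent gives $\operatorname{Reg}_n=O(n^{-1/2})$ in every dimension (Zinkevich, 2003), and the same rate holds with i.i.d. data.

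**Theorem 4.1.** *There are universal constants $c,C>0$ such that, for all $d$ and all $n\ge3$,*
$$c\min\{1,\sqrt{d/n}\}\le\mathcal E_n\le\mathcal U_n\le C\min\{1,\sqrt{d/n}\}.$$
*For $d=\infty$, the problem is online learnable and not process learnable.*

The proof is in Appendix C.4.

**Comparison with the i.i.d. case.** Feldman (2016) proved that uniform convergence for this problem requires $\Omega(d/\varepsilon^2)$ i.i.d. observations, and we use his loss functions. With i.i.d. data, regularisation and stochastic gradient methods avoid this cost. Under general processes no method does, and plain ERM is optimal up to constants.

The i.i.d. analogue of Thm. 2.3 is false for this problem. Suppose $\operatorname{app}(\mathcal G)<\gamma$, and take a unit vector $u$. The point mass at the function $h\mapsto(1-u\cdot h)/2$ forces $\mathcal G$ to contain a predictor with $\mathbb E\|h-u\|^2\le4\gamma$. Its loss is uniformly within $2\sqrt\gamma$ of that of $u$. For $d=\infty$ and small $\gamma$, the class $\mathcal G$ thus inherits the failure of i.i.d. uniform convergence on the unit sphere.

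## 5 Conclusion

For every bounded loss, learning under general processes is possible exactly when it is possible by uniform convergence on a sieve. This property is strictly stronger than online learnability. We do not claim that the exponents in Eq. (1) are optimal, and our construction of the sieve is not computationally efficient. Both points remain open.

## A Background

### A.1 Sequential complexities

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. A *tree* of depth $n$ is a sequence of maps $x_t=x_t(\sigma_1,\dots,\sigma_{t-1})$. The sequential Rademacher complexity is
$$\mathfrak R_n(\mathcal G)=\sup_x\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_t\sigma_tg(x_t),$$
where $x$ ranges over $\mathcal Z$-valued trees. A tree $x$ is *$\gamma$-shattered* if there is a real-valued tree $s$ such that, for each sign sequence, some $g\in\mathcal G$ satisfies $\sigma_t(g(x_t)-s_t)\ge\gamma/2$ for all $t$. The supremum of the depths of such trees is $\operatorname{fat}_\gamma(\mathcal G)$. Since $\mathbb E\sigma_ts_t=0$,
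$$\operatorname{fat}_\gamma(\mathcal G)\ge n\ \Longrightarrow\ \mathfrak R_n(\mathcal G)\ge\gamma/2.\tag{2}$$

We use two results of Rakhlin et al. (2015a, Thm. 2, Eq. (9) and Cor. 1). For every process, either choice of sign and $0<\gamma\le1$,
$$\mathbb E\sup_{g\in\mathcal G}\pm\langle\bar P-\hat P,g\rangle\le2\mathfrak R_n(\mathcal G),\tag{3}$$
$$\mathfrak R_n(\mathcal G)\le\gamma+\sqrt{2\operatorname{fat}_\gamma(\mathcal G)\log(2en/\gamma)/n}.\tag{4}$$
For a fixed $g'$, the variable $\langle\bar P-\hat P,g'\rangle$ has mean zero. Hence we also have
$$\mathbb E\sup_{g\in\mathcal G}\langle\bar P-\hat P,g\rangle\le\mathfrak M_n(\mathcal G).\tag{5}$$

### A.2 Elementary tools

**Lemma A.1** (Side information). *Let $\xi_0,\dots,\xi_n$ be finitely valued random variables. Suppose that $z_t$ is a function of $\xi_{0:t}$, and let $P_t$ be its law given $\xi_{0:t-1}$. Allowing such sequences $(z_t,P_t)$ does not change the suprema defining $\mathcal E(A)$ and $\mathfrak M_n(\mathcal G)$.*

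*Proof.* Draw $\xi_0$. For every $t$ and every possible value $(\omega,z)$ of $(\xi_{0:t-1},z_t)$, independently draw $\tau_t(\omega,z)$ from the corresponding conditional law of $\xi_t$. Now generate $z_t$ from $P_t(\cdot\mid\xi_{0:t-1})$ with fresh randomness, and set $\xi_t=\tau_t(\xi_{0:t-1},z_t)$. This reproduces the original law, because $\tau_t$ is not used before round $t$.

Given $(\xi_0,\tau)$, the history $\xi_{0:t-1}$ is a function of $z_{1:t-1}$, and $P_t$ is the law of $z_t$ given $z_{1:t-1}$. The law of $(z_t,P_t)_{t\le n}$ is therefore a mixture of laws arising from ordinary processes. ∎

**Lemma A.2** (Finite minimax). *Let $F$ be finite, $Y$ arbitrary and $\Gamma:F\times Y\to\mathbb R$. Suppose that for every distribution $p$ on $F$, some $y$ satisfies $\mathbb E_{i\sim p}\Gamma(i,y)>\gamma$. Then some finitely supported distribution $\pi$ on $Y$ satisfies $\mathbb E_{y\sim\pi}\Gamma(i,y)\ge\gamma$ for all $i\in F$.*

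*Proof.* The open sets $\{p:\mathbb E_p\Gamma(i,y)>\gamma\}$ cover the simplex. Extract a finite subcover and apply von Neumann's minimax theorem. ∎

**Lemma A.3.** *For every $\Delta$-valued tree $(p_t)$ of depth $n$,*
$$\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_t\sigma_t\langle p_t,g\rangle\le2\mathfrak M_n(\mathcal G)+\frac1{2\sqrt n}.$$
*In particular, the right-hand side bounds $\mathfrak R_n(\mathcal G)$.*

*Proof.* Fix $z_0\in\mathcal Z$ and any selection $\sigma\mapsto g_\sigma\in\mathcal G$. Let $z_t=z_0$ if $\sigma_t=1$, and draw $z_t\sim p_t$ otherwise. With $\xi_t=(\sigma_t,z_t)$ we have $P_t=(p_t+\delta_{z_0})/2$, so
$$\mathbb E\big[\langle\bar P-\hat P,g_\sigma\rangle\mid\sigma\big]=\frac1{2n}\sum_t\sigma_t\big(\langle p_t,g_\sigma\rangle-g_\sigma(z_0)\big).$$
By Lemma A.1 and Eq. (5), the left-hand side has mean at most $\mathfrak M_n(\mathcal G)$. Finally, $\mathbb E[g_\sigma(z_0)\sum_t\sigma_t]\le\mathbb E(\sum_t\sigma_t)_+\le\sqrt n/2$. ∎

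**Binary search.** We also use the classical adversary for thresholds (see Littlestone, 1988). Given bits $B_1,\dots,B_m$, set $j_1=2^{m-1}$ and $j_{t+1}=j_t+(2B_t-1)2^{m-1-t}$ for $t<m$. Then $j_t\in\{1,\dots,2^m-1\}$ depends only on $B_1,\dots,B_{t-1}$. Each step is longer than all later steps together, so
$$B_s=1,\ B_t=0\ \Longrightarrow\ j_s<j_t.\tag{6}$$

## B Discussion of Thm. 2.3

### B.1 The form of the statement

**A sieve is needed.** On $\mathcal Z=\{1,2,\dots\}$, take the loss functions $f_0(z)=1/(2z)$ and, for $j\ge1$, $f_j(z)=\frac12\mathbf 1\{z<j\}+\mathbf 1\{z>j\}$. Since $f_0\le f_j+1/(2j)$, the finite class $\{f_0,\dots,f_J\}$ has approximation error at most $1/(2J)$. The problem is thus process learnable. Yet the whole class contains thresholds, so its sequential Rademacher complexity does not vanish. Discarding dominated predictors does not help, since $f_j$ is the only optimum for $\delta_j$.

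**Rates cannot be preserved exactly.** For the square loss on $[0,1]$, the sample mean gives $\mathcal E_n\le1/(4n)$. A class with approximation error below $1/16$ contains one predictor with mean below $1/4$ and one with mean above $3/4$. Their losses satisfy $(g-g')(1)-(g-g')(0)\ge1$. Fair coin tosses then give $\mathcal U_n=\Omega(n^{-1/2})$.

**Laws with infinite support.** Suppose that the measurability needed for ERM and for Eq. (3) holds for $\mathcal G$ under arbitrary laws, as it always does when $\mathcal Z$ is countable. Applying Eq. (3) to an i.i.d. sample from any law $P$ gives
$$\inf_{g\in\mathcal G}\langle P,g\rangle\le\mathbb E\inf_{g\in\mathcal G}\langle\hat P,g\rangle+2\mathfrak R_n(\mathcal G)\le\Phi(P)+\operatorname{app}(\mathcal G)+2\mathfrak R_n(\mathcal G).$$
ERM over $\mathcal G$ then has excess risk at most $\operatorname{app}(\mathcal G)+6\mathfrak R_n(\mathcal G)$ under every law on $\mathcal Z^n$. By Lemma A.3, this vanishes along the sieve.

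### B.2 One accuracy is not enough

A problem can be learnable to any prescribed positive accuracy while every sieve fails at a constant accuracy.

**Proposition B.1.** *For every integer $L\ge2$, there is a problem with countable $\mathcal Z$ and $\mathcal H$ such that $\limsup_n\mathcal E_n\le3/\sqrt L$ and $\liminf_n\mathcal U_n\ge1/8$.*

*Proof.* Let $\Theta=\mathbb N^L$, and let $\lambda_i(\theta)$ be the line through $\theta$ parallel to the $i$-th axis. The space $\mathcal Z$ is the disjoint union of $\Theta$ and the sets $C_\lambda=\{\lambda\}\times\mathbb N$, one for each such line. Put $B_i(\theta)=\{(\lambda_i(\theta),s):s\ge\theta_i\}$. A predictor is a pair $(\theta,I)$ with $I\subseteq\{1,\dots,L\}$, and
$$\ell((\theta,I),z)=\begin{cases}\frac12\mathbf 1\{z\ne\theta\}+\frac{|I|}{2L}&\text{if }z\in\Theta,\\[2pt] \mathbf 1\{z\in\bigcup_{i\notin I}B_i(\theta)\}&\text{otherwise.}\end{cases}$$

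*Lower bound on $\mathcal U_n$.* Suppose $\operatorname{app}(\mathcal G)<1/8$. For every $\theta$, some $g_\theta\in\mathcal G$ has $g_\theta(\theta)<1/8$. It is the loss of a random pair $(\theta',I)$ with $\mathbb P(\theta'\ne\theta)+\mathbb E|I|/L<1/4$. Hence some direction $i$ satisfies $\mathbb P(\theta'=\theta,\ i\notin I)>3/4$. Assign $\theta$ to the line $\lambda=\lambda_i(\theta)$. Then $g_\theta(\lambda,s)$ exceeds $3/4$ for $s\ge\theta_i$ and is below $1/4$ for $s<\theta_i$.

The grid $\{1,\dots,M\}^L$ meets $LM^{L-1}$ lines, so one line is assigned at least $M/L$ points. Since $M$ is arbitrary, binary search gives $\operatorname{fat}_{1/2}(\mathcal G)=\infty$. Eq. (2) and Lemma A.3 yield $\mathfrak M_n(\mathcal G)\ge1/8-1/(4\sqrt n)$.

*Upper bound on $\mathcal E_n$.* Fix a process. Let $\zeta$ be the supremum of
$$\Big|\frac1n\sum_{s\le t}\big(P_s(C)-\mathbf 1\{z_s\in C\}\big)\Big|$$
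over $t\le n$ and over sets $C$ of the form $\Theta$, $\{\theta\}$ or $C_\lambda$. Each point belongs to at most two of these sets. Summing Doob's $L^2$ inequality over them gives $\mathbb E\zeta^2\le8/n$.

Put $\eta=n^{-1/4}$. Call a line *active* at round $t$ if $\sum_{s\le t}P_s(C_\lambda)\ge\eta n$, and call $\theta$ active if two lines through it are active. These events are predictable. At most $1/\eta$ lines, and hence at most $1/\eta^2$ points, ever become active. List these points in order of activation, breaking ties by a fixed rule.

For each position in this list and each $i$, the contribution to $(\bar P-\hat P)(B_i(\theta))$ from rounds where the listed point $\theta$ is active is a martingale sum with second moment at most $1/n$. The largest absolute value $\zeta'$ of these contributions therefore satisfies $\mathbb E\zeta'^2\le L/(\eta^2n)$.

At the last round where a given $\theta$ is inactive, at most one line through it is active. Up to that round, every other line through $\theta$ contributes at most $\eta$ to $\bar P$ and at most $\eta+\zeta$ to $\hat P$. So, for every $\theta$ and all but at most one $i$,
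$$|(\bar P-\hat P)(B_i(\theta))|\le\eta+\zeta+\zeta'.$$

Call $(\theta,I)$ *admissible* if $I$ contains every $i$ with $\hat P(C_{\lambda_i(\theta)})\ge L^{-1/2}$. For an admissible $h$, the exceptional direction contributes a deviation of at most $L^{-1/2}+\zeta$. Thus
$$|\langle\bar P-\hat P,\ell(h,\cdot)\rangle|\le L^{-1/2}+(L+3)(\eta+\zeta+\zeta').$$
Any predictor becomes admissible after adding at most $\sqrt L$ indices to $I$, which raises its loss by at most $1/(2\sqrt L)$. ERM over admissible predictors therefore has expected excess risk at most $5/(2\sqrt L)+o(1)$, uniformly over processes. ∎

## C Proofs

### C.1 Proof of Thm. 2.3

For $k>0$ and $a,b\in\Delta$, define
$$D_k(a,b)=\sup_{W\in k\Delta}\big[\Phi(W+a)-\Phi(W+b)\big],$$
$$J_k(a,b)=\sup_{W\in k\Delta}\Big[2\Phi\Big(W+\frac{a+b}2\Big)-\Phi(W+a)-\Phi(W+b)\Big].$$
The first quantity is the largest slope of $\Phi$ in the direction $a-b$. The second measures its curvature in that direction. We need three lemmas, which are proved below.

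**Lemma C.1** (Learning bounds the curvature). *Let $N>n$ be integers and $k=N/n-1$. Every process of length $n$ satisfies $\mathbb EJ_k(\bar P,\hat P)\le2(k+1)\mathcal E_N$.*

**Lemma C.2** (Curvature bounds the spread of slopes). *For all $a,b\in\Delta$, $k>0$ and integers $r\ge1$,*
$$D_k(a,b)+D_k(b,a)\le2rJ_k(a,b)+2k/r.$$

**Lemma C.3** (Selection). *Let $m,q,\gamma$ be as in Thm. 2.3 and $k=qm-1$. For every $Q\in\Delta$ there is $g_Q\in\mathcal K$ such that*
$$\langle Q,g_Q\rangle\le\Phi(Q)+\gamma\qquad\text{and}\qquad\langle a-b,g_Q\rangle\le D_k(a,b)+\gamma\quad\text{for all }a,b\in\Delta.$$

*Proof of Thm. 2.3.* Take $k=qm-1$ and $\mathcal G=\{g_Q:Q\in\Delta\}$. Then $\operatorname{app}(\mathcal G)\le\gamma$. By Lemmas C.3 and C.2, all $g,g'\in\mathcal G$ satisfy
$$\langle\bar P-\hat P,g-g'\rangle\le2\gamma+D_k(\bar P,\hat P)+D_k(\hat P,\bar P)\le2\gamma+2rJ_k(\bar P,\hat P)+2k/r.$$
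Lemma C.1 with $N=qmn$ gives
$$\mathfrak M_n(\mathcal G)\le2\gamma+qm\,(4r\mathcal E_N+2/r).$$
If $\mathcal E_N>0$, take $r=\lceil\mathcal E_N^{-1/2}\rceil$, which is at most $2\mathcal E_N^{-1/2}$ because $\mathcal E_N\le1$. The last parenthesis is then at most $10\sqrt{\mathcal E_N}$. If $\mathcal E_N=0$, let $r\to\infty$. This proves the first claim. Letting $\gamma$ decrease to $3q\mathcal E_m+4/q$ gives the upper bound in Eq. (1).

For the lower bound, take any class $\mathcal G$, and let $\hat g$ minimise $\langle\hat P,\cdot\rangle$ over $\mathcal G$ up to $\varepsilon>0$. For every $g\in\mathcal G$,
$$\langle\bar P,\hat g\rangle\le\langle\bar P,g\rangle+\langle\bar P-\hat P,\hat g-g\rangle+\varepsilon.$$
This learner has excess risk at most $\operatorname{app}(\mathcal G)+\mathfrak M_n(\mathcal G)+\varepsilon$, so $\mathcal E_n\le\mathcal U_n$.

Finally, suppose $\mathcal E_n\to0$. In Eq. (1), let $n\to\infty$, then $m\to\infty$, then $q\to\infty$. This gives $\mathcal U_n\to0$. ∎

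#### C.1.1 Proof of Lemma C.1

Fix a learner $A$ for samples of size $N$, and any map $S\mapsto W_S\in k\Delta$. Draw $S$ from the given process. Append $N-n=kn$ observations which, given $S$, are i.i.d. with law $W_S/k$. Let $f$ be the output of $A$ on the extended sample.

Under the natural filtration, the average conditional law of the extended sample is $(W_S+\bar P)/(k+1)$. If instead $S$ is revealed at time zero as side information, it is $(W_S+\hat P)/(k+1)$. By Lemma A.1, the guarantee of $A$ applies in both cases, to the same random variable $f$. Adding the two guarantees gives
$$\mathbb E\big[\langle2W_S+\bar P+\hat P,f\rangle-\Phi(W_S+\bar P)-\Phi(W_S+\hat P)\big]\le2(k+1)\mathcal E(A).$$
The first term is at least $2\Phi(W_S+(\bar P+\hat P)/2)$. Optimise $W_S$ separately for each of the finitely many values of $S$, then take the infimum over $A$. ∎

#### C.1.2 Proof of Lemma C.2

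Write $J=J_k(a,b)$, $\Psi(W)=\Phi(W+(a+b)/2)$ and $s(W)=\Phi(W+a)-\Phi(W+b)$. For $W,W'\in k\Delta$, the definition of $J$ gives
$$2\Phi(W+a)\ge2\Psi(W)+s(W)-J,\qquad2\Phi(W'+b)\ge2\Psi(W')-s(W')-J.$$
By concavity, $\Phi(W+a)+\Phi(W'+b)\le2\Psi((W+W')/2)$. Hence
$$s(W)-s(W')\le2J+2\Big[2\Psi\Big(\frac{W+W'}2\Big)-\Psi(W)-\Psi(W')\Big].\tag{7}$$

Let $W_u=(1-u)W+uW'\in k\Delta$. The function $\psi(u)=\Psi(W_u)$ is concave on $[0,1]$. It is $k$-Lipschitz because $|\langle W'-W,f\rangle|\le k$ for all $f\in\mathcal K$. Its increments
$$d_j=\psi\Big(\frac j{2r}\Big)-\psi\Big(\frac{j-1}{2r}\Big),\qquad1\le j\le2r,$$
are therefore nonincreasing and at most $k/(2r)$ in absolute value. Apply Eq. (7) to the pairs $(W_{(i-1)/r},W_{i/r})$ and sum:
$$s(W)-s(W')\le2rJ+2\sum_{i=1}^r(d_{2i-1}-d_{2i})\le2rJ+2(d_1-d_{2r})\le2rJ+\frac{2k}r.$$
The supremum of the left-hand side over $W,W'$ is $D_k(a,b)+D_k(b,a)$. ∎

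#### C.1.3 Proof of Lemma C.3

Fix $Q$ and a learner $A:\mathcal Z^m\to\mathcal K$ with $\gamma>3q\mathcal E(A)+4/q$. Define
$$\Gamma(f,a,b)=\langle Q,f\rangle-\Phi(Q)+\langle a-b,f\rangle-D_k(a,b).$$
It suffices to find $g\in\mathcal K$ with $\Gamma(g,a,b)\le\gamma$ for all $a,b$. Indeed, $a=b$ gives the first inequality of the lemma, and $\langle Q,g\rangle\ge\Phi(Q)$ gives the second.

Suppose that no such $g$ exists. The function $\Gamma$ is affine in $f$ and $\mathcal K$ is convex. By Lemma A.2, every finite $F\subseteq\mathcal K$ then admits a finitely supported law $\pi$ on pairs $(a,b)$ with $\mathbb E_\pi\Gamma(f,a,b)\ge\gamma$ for all $f\in F$.

*Step 1: a sequence of counterexamples.* Let $Z_0=\operatorname{supp}Q$. For $j=1,\dots,2^m-1$, choose a finitely supported $\pi_j$ such that
$$\mathbb E_{(a,b)\sim\pi_j}\Gamma(A(S),a,b)\ge\gamma\qquad\text{for every }S\in Z_{j-1}^m.\tag{8}$$
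Let $Z_j$ be the union of $Z_{j-1}$ and the supports of all $a$ occurring under $\pi_j$. Every $Z_j$ is finite, so the construction can continue.

*Step 2: a process that hides them.* At time zero, draw independent pairs $(a_j,b_j)\sim\pi_j$. Let $B_1,\dots,B_m$ be independent Bernoulli$(1/q)$ bits, independent of these pairs, and let $j_1,\dots,j_m$ be their binary search indices. In round $t$, draw $z_t\sim a_{j_t}$ if $B_t=1$, and $z_t\sim Q$ if $B_t=0$.

Take all the pairs as $\xi_0$, and let $\xi_t=(B_t,z_t)$. Then $P_t=(1-1/q)Q+a_{j_t}/q$, and
$$qm\,\bar P=(q-1)m\,Q+\sum_{t=1}^ma_{j_t}.\tag{9}$$
Put $f=A(S)$, $X=\langle\bar P,f\rangle-\Phi(\bar P)$ and $T=\{t:B_t=0\}$. Lemma A.1 gives $\mathbb EX\le\mathcal E(A)$.

*Step 3: the learner fails on the hidden pairs.* Condition on all the bits and fix $t\in T$. By Eq. (6), the sample is generated from $Q$ and from distributions $a_j$ with $j<j_t$. Hence $S\in Z_{j_t-1}^m$, and $(a_{j_t},b_{j_t})$ is independent of $S$ with law $\pi_{j_t}$. Eq. (8) yields
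$$\mathbb E\,\frac1m\sum_{t\in T}\Gamma(f,a_{j_t},b_{j_t})\ge\gamma\,\frac{\mathbb E|T|}m=\gamma\Big(1-\frac1q\Big)\ge\frac\gamma2.\tag{10}$$

*Step 4: near-optimality prevents this.* Define $P'\in\Delta$ by replacing $a_{j_t}$ with $b_{j_t}$ in Eq. (9) for every $t\in T$. Make these replacements one at a time. At each step, the unchanged part has mass $qm-1=k$. Therefore
$$qm\,[\Phi(\bar P)-\Phi(P')]\le\sum_{t\in T}D_k(a_{j_t},b_{j_t}).$$
Since $\langle P',f\rangle\ge\Phi(P')$, it follows that
$$\sum_{t\in T}\langle a_{j_t}-b_{j_t},f\rangle=qm\,\langle\bar P-P',f\rangle\le qmX+\sum_{t\in T}D_k(a_{j_t},b_{j_t}).$$
Also, $|\langle\bar P-Q,f'\rangle|\le1/q$ for all $f'\in\mathcal K$, so $0\le\langle Q,f\rangle-\Phi(Q)\le X+2/q$. Combining the last two bounds gives
$$\frac1m\sum_{t\in T}\Gamma(f,a_{j_t},b_{j_t})\le(q+1)X+\frac2q.$$
With Eq. (10), we obtain $\gamma\le2(q+1)\mathcal E(A)+4/q\le3q\mathcal E(A)+4/q$. This contradicts the choice of $A$. ∎

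### C.2 Proof of Corollary 2.5

We may assume $\gamma\le1$.

**1 ⇒ 2.** Since $\mathcal U_n\to0$, there are $n$ and $\mathcal G$ with $\operatorname{app}(\mathcal G)\le\gamma$ and $2\mathfrak M_n(\mathcal G)+1/(2\sqrt n)<\gamma/2$. Lemma A.3 and Eq. (2) give $\operatorname{fat}_\gamma(\mathcal G)<n$.

**2 ⇒ 1 and 3 ⇒ 1.** Under statement 2, Eqs. (3) and (4) give $\limsup_n\mathfrak M_n(\mathcal G)\le4\gamma$. Under either statement, $\limsup_n\mathcal U_n\le5\gamma$ for every $\gamma$, and Thm. 2.3 applies.

**1 ⇒ 3 for closed $\mathcal K$.** Put $\delta_j=2^{-j}\gamma$ for $j\ge1$. By Thm. 2.3, there are classes $\mathcal G_j$ with $\operatorname{app}(\mathcal G_j)\le\delta_j/j$ and $\limsup_n\mathfrak M_n(\mathcal G_j)\le1/j$. Let $\Lambda_j(v)=\sup_{g\in\mathcal G_j}\langle v,g\rangle$.

Fix $Q\in\Delta$. The set $\mathcal K_Q=\{f\in\mathcal K:\langle Q,f\rangle\le\Phi(Q)+\gamma\}$ is nonempty, convex and compact. We claim that some $f\in\mathcal K_Q$ satisfies
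$$\langle a-b,f\rangle-\Lambda_j(a-b)-2/j\le0\qquad\text{for all }j\ge1\text{ and }a,b\in\Delta.\tag{11}$$
Otherwise, by compactness, finitely many of these constraints are already incompatible. By finite-dimensional separation, a convex combination of their left-hand sides is positive on all of $\mathcal K_Q$. As $\Lambda_j$ is convex, merging the pairs with the same $j$ into their weighted average can only increase this combination. So we may assume that it involves one pair $(a_j,b_j)$ for each $j$ in a finite set.

Let $W=Q+\sum_j\delta_ja_j$, and let $f$ minimise $\langle W,\cdot\rangle$ over $\mathcal K$. Then $\langle Q,f\rangle\le\Phi(W)\le\Phi(Q)+\gamma$, so $f\in\mathcal K_Q$. The measure $W_j=W-\delta_j(a_j-b_j)$ is nonnegative and has mass at most $2$. Hence
$$\delta_j\langle a_j-b_j,f\rangle\le\Phi(W)-\Phi(W_j)\le\delta_j\Lambda_j(a_j-b_j)+2\operatorname{app}(\mathcal G_j).$$
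Every term of the combination is thus nonpositive at $f$, a contradiction.

Let $\mathcal G$ consist of one solution $f\in\mathcal K_Q$ of Eq. (11) for each $Q$. Then $\operatorname{app}(\mathcal G)\le\gamma$, and $\mathfrak M_n(\mathcal G)\le\mathfrak M_n(\mathcal G_j)+4/j$ for every $j$. Therefore $\mathfrak M_n(\mathcal G)\to0$. ∎

### C.3 Proof of Thm. 3.1

Fix $\mathcal G\subseteq\mathcal K$. Passing to its convex hull changes neither $\operatorname{app}(\mathcal G)$ nor $\mathfrak M_n(\mathcal G)$, so we assume that it is convex. Put $\eta=4\mathfrak M_n(\mathcal G)+n^{-1/2}$.

**An approximate minimax inequality.** We claim that every bounded $w:\mathcal Z\to\mathbb R$ satisfies
$$\inf_{g\in\mathcal G}\sup_z\,[g(z)+w(z)]\le\sup_{p\in\Delta}\inf_{g\in\mathcal G}\langle p,g+w\rangle+\eta.\tag{12}$$
Take $u'$ below the left-hand side and $u$ above the sup-inf. Start from any $g_0\in\mathcal G$, and apply Lemma A.2 alternately to the two players. This produces $p_1,g_1,p_2,g_2,\dots$, with $p_j\in\Delta$ and $g_j\in\mathcal G$, such that
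$$\langle p_j,g_i+w\rangle\ge u'\quad\text{if }i<j,\qquad\langle p_j,g_i+w\rangle\le u\quad\text{if }i\ge j.$$
Run the binary search of depth $n$ with $B_t=\mathbf 1\{\sigma_t=-1\}$. Let $i$ be the largest $j_t$ with $B_t=1$, or $0$ if there is none. By Eq. (6), for every $t$,
$$\sigma_t\Big(\langle p_{j_t},g_i+w\rangle-\frac{u+u'}2\Big)\ge\frac{u'-u}2.$$
The terms on the left that do not involve $g_i$ have mean zero, because $j_t$ is predictable. Averaging over $t$ and applying Lemma A.3 gives $u'-u\le\eta$. This proves Eq. (12).

**The strategy.** Define bounded potentials by $F_n(z_{1:n})=-\inf_{g\in\mathcal G}\sum_tg(z_t)$ and
$$F_{t-1}(z_{1:t-1})=\sup_{p\in\Delta}\inf_{g\in\mathcal G}\big\langle p,\ g+F_t(z_{1:t-1},\cdot)\big\rangle.$$
Fix $\varepsilon>0$. By Eq. (12), in round $t$ we can play $f_t\in\mathcal G$ such that
$$f_t(z)+F_t(z_{1:t-1},z)\le F_{t-1}(z_{1:t-1})+\eta+\varepsilon\qquad\text{for all }z.$$
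Summing over $t$, the average regret is at most $F_0/n+\eta+\varepsilon+\operatorname{app}(\mathcal G)$.

To bound $F_0$, choose after each history a law $P_t$ attaining the supremum in $F_{t-1}$ up to $\varepsilon$. These laws define a process, and
$$\frac{F_0}n\le\mathbb E\Big[\frac1n\sum_t\inf_{g\in\mathcal G}\langle P_t,g\rangle-\inf_{g\in\mathcal G}\langle\hat P,g\rangle\Big]+\varepsilon\le\mathbb E\sup_{g\in\mathcal G}\langle\bar P-\hat P,g\rangle+\varepsilon.$$
Use Eq. (5) and let $\varepsilon\to0$ to get $\operatorname{Reg}_n\le\operatorname{app}(\mathcal G)+5\mathfrak M_n(\mathcal G)+n^{-1/2}$. Take the infimum over $\mathcal G$. The second statement follows from Thm. 2.3. ∎

### C.4 Proof of Thm. 4.1

**Upper bound.** Take $\mathcal G=\{\ell(h,\cdot):h\in\mathcal H\}$, so that $\operatorname{app}(\mathcal G)=0$ and $\mathfrak M_n(\mathcal G)\le2$. Let $X_h=\langle\bar P-\hat P,\ell(h,\cdot)\rangle$. The difference $X_h-X_{h'}$ is a sum of $n$ martingale increments bounded by $2\|h-h'\|/n$. By the Azuma–Hoeffding inequality, it is sub-Gaussian with variance proxy $4\|h-h'\|^2/n$. For finite $d$, Dudley's entropy bound (Boucheron et al., 2013, Ch. 13) gives
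$$\mathfrak M_n(\mathcal G)\le\frac{C'}{\sqrt n}\int_0^1\sqrt{d\log(3/\varepsilon)}\,d\varepsilon\le C\sqrt{d/n}.$$

**Lower bound.** We bound $\mathcal E_N$ for $N\ge3$. Put $n=\lfloor N/3\rfloor$ and $k=N/n-1\in[2,4]$. For finite $d$, there is a set $\mathcal N$ of $M\ge e^{d/8}$ unit vectors with pairwise inner products at most $1/2$ (Feldman, 2016). For $d=\infty$, take such a set in a subspace of dimension $n$. Following Feldman, define
$$z_V(h)=\max\Big\{\frac12,\ \max_{u\in V}u\cdot h\Big\},\qquad V\subseteq\mathcal N.$$
Consider the i.i.d. process $z_{V_1},\dots,z_{V_n}$, where the $V_t$ are uniform subsets of $\mathcal N$.

Fix a realisation and a vector $u\in\mathcal N$. Let $\hat p_u$ be the fraction of the sets $V_t$ that contain $u$, and put $\beta=(1/2+\hat p_u)/2$. The function $w(h)=\beta(1-u\cdot h)/k$ belongs to $\mathcal Z$. Take $W=k\delta_w$. Since $z_V(h)\ge\frac12+\mathbf 1\{u\in V\}(u\cdot h-\frac12)$, we have
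$$\Phi\Big(W+\frac{\bar P+\hat P}2\Big)\ge\inf_h\Big[\beta(1-u\cdot h)+\frac12+\beta\Big(u\cdot h-\frac12\Big)\Big]=\frac{1+\beta}2.$$
The predictor $u/2$ gives $\Phi(W+\bar P)\le(1+\beta)/2$. The predictor $u$ gives $\Phi(W+\hat P)\le(1+\hat p_u)/2$. Thus
$$J_k(\bar P,\hat P)\ge\frac{\beta-\hat p_u}2=\frac{Y_u}{8n},\qquad\text{where }Y_u=n(1-2\hat p_u).$$
This holds for every $u$, so Lemma C.1 yields $\mathcal E_N\ge\mathbb E\max_uY_u/(80n)$.

The $Y_u$ are $M\ge2$ independent sums of $n$ uniform signs. Split the rounds into
$$L=\min\big\{n,\ \max\{1,\lfloor\log_{11}(M-1)\rfloor\}\big\}$$
blocks, each of length at least $n/(2L)$. By the Paley–Zygmund inequality and symmetry, a block sum is at least half the square root of the block length with probability at least $3/32>1/11$. Hence $\mathbb P(Y_u\ge\sqrt{nL/8})\ge11^{-L}$.

Fix $u_0\in\mathcal N$. Since $(M-1)11^{-L}\ge1/11$, some $u\ne u_0$ reaches this level with probability at least $1-e^{-1/11}$. Independently, $Y_{u_0}\le0$ with probability at least $1/2$. Therefore
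$$\mathbb E\max_uY_u=\mathbb E\big[\max_uY_u-Y_{u_0}\big]\ge\frac{1-e^{-1/11}}2\sqrt{\frac{nL}8}.$$
Finally, $L$ is at least a universal multiple of $\min\{n,d\}$. This gives $\mathcal E_N\ge c\min\{1,\sqrt{d/N}\}$. ∎
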